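# Extension of weighted variation spaces and approximation by shallow ReLU networks beyond the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted variation spaces of DeVore, Nowak, Parhi and Siegel are larger than the classical variation space, yet shallow ReLU networks approximate them at the same rate. We ask whether their members can be continued past the boundary of the domain with this rate intact. On the disc they can. On the ball of $\mathbb R^d$, $d\ge3$, the best exponent that an extension can retain is exactly $\frac3{2(d-1)}$, so the curse of dimensionality returns. For every convex domain, we characterize the weights that allow extension at a given rate below $1/2$. Above $1/2$ we do the same for regular weights, up to an arbitrarily small power. We also show that in high dimensions, networks attaining the classical rate must blow up just outside the domain. The lower bounds come from a local inequality for sums of ridge functions with unrestricted coefficients.

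**Keywords—** Neural networks, variation spaces, extension theorems, ridge functions.

## 1 Introduction

Most model classes for shallow ReLU networks are defined on $\mathbb R^d$ and then restricted to a domain $\Omega$. The variation space $\mathcal V$ is the standard example. Its members are approximated in $L_2$ by $n$ neurons with error $O(n^{-\alpha})$, where throughout
$$\alpha:=\frac12+\frac3{2d},\qquad d\ge2 .$$
Each of them extends to any larger domain with the same rate.

DeVore, Nowak, Parhi and Siegel [4] made neurons cheaper when they are active only near $\partial\Omega$. They obtained strictly larger spaces $\mathcal V_w(\Omega)$, on the ball $B^d$ and the cube $Q^d$, that still have the rate $n^{-\alpha}$. They concluded that descriptions independent of the domain are insufficient. However, their theorems leave open the possibility that $\mathcal V_w(\Omega)$ consists of restrictions from some other class with the same rate. This suggests the following question.

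> *Let $D$ be a domain containing $\Omega$ in its interior. Does every $f\in\mathcal V_w(\Omega)$ have an extension that shallow networks approximate on $D$ at the rate $n^{-\alpha}$? If not, what is the best rate that can be guaranteed?*

Let $\beta^*$ be the supremum of the exponents that can be guaranteed. For the weights of [4] we prove the following, for every $D$.

| Domain | Full rate, $\beta^*=\alpha$ | Reduced rate, $\beta^*=\frac{3}{2(d-1)}$ |
|---|---|---|
| $B^d$ | $d=2$ | $d\ge3$ |
| $Q^d$ | $d=2,3$ | $d\ge5$ |

Thus in the plane the new functions are restrictions of equally well approximable functions. In high dimensions, any class defined by restriction that contains $\mathcal V_w$ suffers the curse of dimensionality on $D$. We do not settle the borderline case $Q^4$.

The loss is also visible in the networks themselves. For $d\ge7$, networks that stay bounded in $L_2(D)$ approximate the unit ball of $\mathcal V_w$ *on $\Omega$* with exact order $n^{-3/(2(d-4))}$. To reach the rate of [4], their $L_2(D)$ norms must grow at least like $n^{(d-6)(d+2)/(6d)}$.

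These statements follow from general criteria for convex bodies (Theorems 5.1, 5.4 and 6.1). Their main ingredient is Theorem 4.1, which limits how much a sum of $n$ ridge functions can concentrate on a convex set.

We turn to earlier work. The rate for $\mathcal V$ is established in [13], and [12] shows that it is optimal up to logarithms for unrestricted coefficients. The closest recent paper is that of Yang and Shi [14]. They determine the optimal exponents on $\Omega$ itself for a scale of weights and several families of convex bodies, and they improve the weight of [4]. Powers of the ReLU are treated in [8]. In [9], sums of neurons supported near the boundary produce a statistical curse of dimensionality. We know of no earlier treatment of the extension problem.

Several of our tools have precedents. Eldan and Shamir [5] use the fact that a ridge sum, multiplied by a band-limited window, has its spectrum in $n$ tubes. Such a window cannot have compact support, and we have no control of the network outside $D$. We therefore use polynomials adapted to the $n$ directions, in the spirit of the lower bounds for radial functions in [7, 10]. Our extensions are ridgelet-type expansions [2]. Keeping the large terms of an expansion and treating the rest through its $\ell_1$ norm is a device familiar from [3]. Our covering of the dictionary is a variant of the cap covering of [1], constructed as in [6, §1.4].

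Sections 2 and 3 fix notation and describe the geometry of caps. Section 4 proves the inequality for ridge functions. Section 5 treats rates up to $1/2$, which is the simpler case, and §6 treats higher rates. Section 7 computes the exponents for the ball and the cube. One technical lemma is proved in the Appendix.

## 2 Weighted variation classes and their extensions

Let $\Omega\subset\mathbb R^d$ be a convex body, and let $D$ be a bounded domain with $\Omega+\rho B^d\subset D$ for some $\rho>0$. We write $\|\cdot\|_X$ for the norm of $L_2(X)$. Constants, including those implicit in $\approx$, may depend on $\Omega$, $D$, the weight and fixed exponents. In §§3–6 and the Appendix we dilate so that $\operatorname{diam}\Omega\le1$.

Let $\Sigma_n$ be the set of linear combinations of $n$ atoms $\phi(x)=(\xi\cdot x-t)_+$, with $|\xi|=1$ and $t\in\mathbb R$. The coefficients are unrestricted. Put
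$$E_n(F)_D:=\inf_{S\in\Sigma_n}\|F-S\|_D,\qquad \|F\|_{\mathcal A^\beta(D)}:=\sup_{n\ge0}(n+1)^\beta E_n(F)_D .$$

Let $Z$ be the set of atoms that are nonzero on $\Omega$ and whose hyperplanes meet $\Omega$. The *cap*, *height* and *mean section* of $\phi\in Z$ are
$$\Gamma:=\{x\in\Omega:\xi\cdot x\ge t\},\qquad h:=\max_\Omega\phi,\qquad \ell:=|\Gamma|/h .$$
A *weight* is a bounded Borel function $w$ on $Z$ with $\|\phi\|_\Omega\le Cw(\phi)$. The Banach space $\mathcal V_w$ consists of the functions
$$f=\int_Z\frac{\phi}{w(\phi)}\,d\mu(\phi)\quad\text{on }\Omega, \tag{2.1}$$
normed by the infimum of the total variation $\|\mu\|$. For the admissible weights of [4] this is the space defined there, and $w=1$ gives $\mathcal V$.

**Definition 2.1.** The space $\mathcal V_w$ *extends at rate $\beta$* if each $f\in\mathcal V_w$ is the restriction of some $F\in\mathcal A^\beta(D)$. The supremum of such $\beta$ is denoted by $\beta^*$.

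The restrictions of $\mathcal A^\beta(D)$ form a complete quasi-normed space continuously embedded in $L_2(\Omega)$. So if $\mathcal V_w$ extends at rate $\beta$, the closed graph theorem lets us choose $F$ with
$$\|F\|_{\mathcal A^\beta(D)}\le C\|f\|_{\mathcal V_w}. \tag{2.2}$$

We use two known results. First, the worst error on the unit ball of $\mathcal V$ lies between $c(n\log n)^{-\alpha}$ and $Cn^{-\alpha}$ for $n\ge 2$ [12, 13]. Hence $\beta^*\le\alpha$. Also, functions in $C^{d+3}(\mathbb R^d)$ belong to $\mathcal A^\alpha(D)$, because their restrictions lie in the Barron class $\mathcal B^2\subset\mathcal V$ (see [4, §3]).

The second is Maurey's argument [11]. If $W$ is a random element of a Hilbert space, the average of $n$ independent copies has mean squared distance at most $\mathbb E\|W\|^2/n$ from $\mathbb EW$.

Let $H(s):=(1-|s|)_+$. A *hat* is a multiple $\eta$ of $H$ composed with a nonconstant affine function, such that $\|\eta\|_D\le1$. Hats belong to $\Sigma_3$. Therefore, for a finite measure $\nu$ on hats,
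$$F=\int\eta\,d\nu(\eta)\quad\Longrightarrow\quad E_{3n}(F)_D\le\|\nu\|\,n^{-1/2}. \tag{2.3}$$

## 3 The geometry of caps

Let $\phi\in Z$ attain its maximum over $\Omega$ at $x_\phi$. The cap contains $x_\phi+h(\Omega-x_\phi)$, so its inradius is $\approx h$. Moreover, $\phi\ge h/2$ on $x_\phi+\frac12(\Gamma-x_\phi)$. It follows that
$$ch^{d-1}\le\ell\le C,\qquad \|\phi\|_\Omega^2\approx h^3\ell . \tag{3.1}$$
The second estimate is also in [14].

### 3.1 Coordinates adapted to an atom

Let $\pi$ be the orthogonal projection onto $\xi^\perp$. The length of the chords of $\Gamma$ parallel to $\xi$ is a concave function on $\pi\Gamma$ with maximum $\approx h$. Hence $|\pi\Gamma|\approx\ell$.

Let the linear map $A$ take the ellipsoid of least volume containing $\pi\Gamma-\pi\Gamma$ onto $B^{d-1}$. It can be chosen measurably in $\phi$. The *chart* of $\phi$ is
$$v:=A\pi(x-x_\phi),\qquad s:=\xi\cdot(x_\phi-x)/h .$$
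In it, $\phi=h(1-s)_+$ and $dx=J\,dv\,ds$ with $J\approx h\ell$. The map $x\mapsto(v,s)$ has Lipschitz constant at most $C/h$. Since $|v|\le1$ on $\Gamma$, convexity gives
$$s\ge0\quad\text{and}\quad|v|\le\max(1,s)\qquad\text{on }\Omega. \tag{3.2}$$
The image of $\Gamma$ is convex, uniformly bounded and of volume $\approx1$, so it contains a ball of radius $c$. Finally, integrating first in the direction $\xi$ shows that, for a fixed $c_0>0$,
$$c_0h^{-1/2}2^{j/2}H\big(2^j(s+a\cdot v-b)\big)\quad\text{is a hat for all }j\in\mathbb Z,\ a\in\mathbb R^{d-1},\ b\in\mathbb R. \tag{3.3}$$

### 3.2 A covering of the dictionary

For $y\in\mathbb R^d$ put
$$u_y(x):=\max_{x'\in\Omega}y\cdot(x'-x),\qquad \Gamma_y:=\{x\in\Omega:u_y(x)\le1\},\qquad \|\omega\|_y:=\max_{x,x'\in\Gamma_y}\omega\cdot(x-x').$$
Note that $\|y\|_y\le1$. We identify $\phi\in Z$ with $y=\xi/h$, so that $u_y=s$ and $\Gamma_y=\Gamma$. Then $Z$ is the complement of an open convex set, namely the set of $y$ for which $y\cdot x$ has oscillation less than one on $\Omega$.

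For $y\in Z$, write $\omega\cdot(x-x_\phi)=a\cdot v+\tau s$. By §3.1,
$$\|\omega\|_y\approx|(a,\tau)|,\qquad ch|\omega|\le\|\omega\|_y\le|\omega| . \tag{3.4}$$

Call $y,y'$ *neighbors* if $|(1-u_y)_+-(1-u_{y'})_+|\le1/4$ on $\Omega$. In that case $\{u_y\le1/2\}\cap\Omega\subset\Gamma_{y'}$, and likewise with $y,y'$ exchanged. So each cap contains a translate of half of the other. The two norms therefore agree within a factor $2$, and neighboring atoms have comparable $h$ and $\ell$.

A weight is *regular* if its values at neighboring atoms are comparable. Every weight that is a product of powers of $h$ and $\ell$ is regular.

**Lemma 3.1.** *If $\|y'-y\|_y\le1/16$, then $y$ and $y'$ are neighbors.*

**Proof:** Put $\omega:=y'-y$, and take $x_0\in\Omega$ with $u_y(x_0)=0$. Then
$$u_{y'}(x)=u_y(x)-\omega\cdot(x-x_0)+u_{y'}(x_0). \tag{3.5}$$
By convexity, $|\omega\cdot(x-x_0)|\le\|\omega\|_y\max(1,u_y(x))$ on $\Omega$. Since $\min_\Omega u_{y'}=0$, this gives $0\le u_{y'}(x_0)\le\|\omega\|_y$. Thus $|u_{y'}-u_y|\le\frac18\max(1,u_y)$. Where $u_y\le2$ this is at most $1/4$, and elsewhere both positive parts vanish. $\square$

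Fix a small $\kappa\le1/16$, depending only on $\Omega$, and let $\Theta(y,r):=\{y':\|y'-y\|_y<r\}$. Choose a maximal family of points $y_k\in Z$ for which the sets $\Theta_k:=\Theta(y_k,\kappa/5)$ are disjoint.

The sets $\Theta_k^*:=\Theta(y_k,\kappa)$ cover $Z$. Indeed, for $y\in Z$ the set $\Theta(y,\kappa/5)$ meets some $\Theta_k$, and two applications of the lemma give $\|y-y_k\|_{y_k}<\kappa/5+4\kappa/5$. The $\Theta_k^*$ also have bounded overlap, since for $y\in\Theta_k^*$ the set $\Theta_k$ fills a fixed fraction of $\Theta(y,3\kappa)$.

By (3.4), $|\Theta_k|\approx1/|\Gamma_{y_k}|$. At least half of $\Theta_k$ lies in $Z$, because the complement of $Z$ is convex. For small $\kappa$, (3.4) also gives $|y-y_k|\le|y_k|/2$ on $\Theta_k^*$. In particular, writing $h_k$ for the height of $y_k$,
$$\#\{k:h/2<h_k\le h\}\le Ch^{-d}. \tag{3.6}$$

## 4 Concentration of sums of ridge functions

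In this section $S(x)=\sum_{j=1}^ng_j(\xi_j\cdot x)$, with unit vectors $\xi_j$ and arbitrary continuous functions $g_j$.

**Theorem 4.1.** *If the convex body $X$ contains a ball of radius $r$, then*
$$\|S\|_X^2\le C(d,\rho)\,n\,\frac{|X|}{r}\,\|S\|^2_{X+\rho B^d}.$$
*In particular, for every cap of $\Omega$,*
$$\|S\|_\Gamma\le C(n\ell)^{1/2}\|S\|_D. \tag{4.1}$$

We construct a kernel, supported in $\rho B^d$, that reproduces $S$ and has a small Fourier transform. It is assembled from angular and radial factors.

For the angular factor, regard the homogeneous polynomials of degree $m$ as a subspace of $L_2(S^{d-1})$ with normalized measure. Its dimension is $N_m\ge cm^{d-1}$, and by rotation invariance its reproducing kernel equals $N_m$ on the diagonal. Let $(e_l)$ be an orthonormal basis for the span of the kernels at $\xi_1,\dots,\xi_n$, and put $q_m:=N_m^{-1}\sum_le_l^2$. This polynomial is homogeneous of degree $2m$, and on the sphere
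$$0\le q_m\le1,\qquad q_m(\xi_j)=1,\qquad\int q_m\le Cnm^{1-d}. \tag{4.2}$$

For the radial factor, let $z:=\rho\tau/(4m)$ and $\theta:=(\sin z/z)^2$, and put
$$P_m(\tau):=\sum_{l=0}^m\binom{2m}{l}\theta^l(1-\theta)^{2m-l}.$$
This is an even entire function of exponential type at most $\rho$, with a zero of order $2m$ at the origin. For real $\tau$ it is a binomial probability, so $P_m\le(4(1-\theta))^m$ and $1-P_m\le(4\theta)^m$. Hence, for $\tau>0$,
$$0\le P_m\le1,\qquad P_m(\tau)\le\Big(\frac{\rho\tau}{m}\Big)^{2m},\qquad1-P_m(\tau)\le\Big(\frac{8m}{\rho\tau}\Big)^{2m}. \tag{4.3}$$

**Lemma 4.2.** *Suppose that $1-K$ is a linear combination of functions*
$$L(\omega)=P_m(|\omega|)\big(1-q(\omega/|\omega|)\big),$$
*where $q$ is a homogeneous polynomial of even degree at most $2m$, with $q(\xi_j)=1$ for all $j$. Then every $\psi\in L_2$ supported in $X$ satisfies*
$$\Big|\int S\psi\Big|\le\|S\|_{X+\rho B^d}\,\|K\hat\psi\|_{L_2}. \tag{4.4}$$

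**Proof:** If $q$ has degree $2m'$, then
$$L(\omega)=\frac{P_m(|\omega|)}{|\omega|^{2m'}}\big(|\omega|^{2m'}-q(\omega)\big).$$
This extends to an entire function on $\mathbb C^d$. It is bounded by a polynomial times $e^{\rho|\operatorname{Im}\zeta|}$, because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem, the $L_2$ function $(L\hat\psi)^\vee$ is supported in $X+\rho B^d$.

Its Fourier transform vanishes on each line $\mathbb R\xi_j$. So its integral over almost every hyperplane normal to $\xi_j$ vanishes, and it is orthogonal to $S$. Therefore $\int S\psi=\int S\,(K\hat\psi)^\vee$, and (4.4) follows. $\square$

**Proof of Theorem 4.1:** Let $m$ run through $d,2d,4d,\dots$. With $\tau=|\omega|$, define
$$K(\omega):=1-P_d(\tau)+\sum_m\big(P_m(\tau)-P_{2m}(\tau)\big)\,q_m(\omega/\tau).$$
By (4.3), $|P_m-P_{2m}|\le C\min(\tau/m,m/\tau)^d$. So $|K|\le C$, and the series
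$$1-K=\sum_m(P_m-P_{2m})(1-q_m)$$
converges boundedly. Thus (4.4) holds for $K$.

By (4.2), the $L_2(S^{d-1})$ norm of $K(\tau\,\cdot)$ is at most
$$C(1+\tau)^{-d}+C\sqrt n\sum_mm^{(1-d)/2}\min(\tau/m,m/\tau)^d\le C\sqrt n\,\tau^{(1-d)/2}.$$
In terms of surface measure, this says
$$\int_{|\omega|=\tau}|K|^2\le Cn,\qquad\tau>0. \tag{4.5}$$

Fix a smooth bump equal to one on $B^d$. Transport it affinely to the ellipsoid of least volume containing $X$, and call the result $\chi$. Then
$$\|\hat\chi\|_{L_1}\le C,\qquad|\hat\chi(\omega)|\le C|X|(1+r|\omega|)^{-2}.$$
If $\psi$ is supported in $X$, then $\psi=\chi\psi$, and so $|\hat\psi|^2\le C|\hat\psi|^2*|\hat\chi|$. By (4.5), for every $\omega_0$,
$$\int|K(\omega)|^2|\hat\chi(\omega-\omega_0)|\,d\omega\le Cn|X|\int_0^\infty\big(1+r\big|\tau-|\omega_0|\big|\big)^{-2}d\tau\le Cn\frac{|X|}r .$$
Hence $\|K\hat\psi\|_{L_2}^2\le Cn(|X|/r)\|\psi\|_X^2$. Now take $\psi=S\mathbf 1_X$ in (4.4). $\square$

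As a first consequence, a rate on $\Omega$ says nothing by itself about extensions.

**Corollary 4.3.** *Let $\varepsilon_n$ and $\delta_n$ be positive sequences decreasing to zero. There is an $f$ with $E_n(f)_\Omega\le\varepsilon_n$ for all $n\ge 1$, such that every extension $F\in L_2(D)$ has $E_n(F)_D\ge\delta_n$ for infinitely many $n$.*

**Proof:** Put $a_k:=2^{-k}\varepsilon_k$, and choose increasing $n_k$ with $\delta_{n_k}\le a_k/2$. There are caps of arbitrarily small diameter at a point of $\Omega$ farthest from the origin. So we can choose atoms $\phi_k$ with $n_k\ell_k\le(a_k/k)^2$.

The function $f:=\sum_ka_k\phi_k/\|\phi_k\|_\Omega$ has the required rate. Its terms are nonnegative, so $\|f\|_{\Gamma_k}\ge a_k$. If $E_{n_k}(F)_D<\delta_{n_k}$, then (4.1) gives $a_k/2\le C(a_k/k)(\|F\|_D+a_k)$. This is false for large $k$. $\square$

## 5 Extension at rates up to $1/2$

By (3.1), every weight satisfies $w\ge ch^{3/2}\ell^{1/2}$. Extension at rate $\beta$ costs exactly one further factor $\ell^{-\beta}$.

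**Theorem 5.1.** *Let $w$ be any weight and $0<\beta<1/2$. Then $\mathcal V_w$ extends at rate $\beta$ if and only if*
$$w\ge c\,h^{3/2}\ell^{1/2-\beta}\quad\text{on }Z,\ \text{for some }c>0. \tag{5.1}$$
*The condition is also sufficient for $\beta=1/2$.*

We first extend a single atom. The case $\varepsilon>0$ of the lemma is needed only in §5.1.

**Lemma 5.2.** *Fix $\varepsilon\ge0$. Each $\phi\in Z$ agrees on $\Omega$ with a function $\phi^*=\int\eta\,d\nu_\phi(\eta)$, depending measurably on $\phi$, such that*
$$\|\phi^*\|_D^2\le Ch^{3-\varepsilon}\ell,\qquad\|\nu_\phi\|\le Ch^{3/2}. \tag{5.2}$$
*If $\varepsilon>0$, then also*
$$\int\|\eta\|_\Omega^2\,d|\nu_\phi|\le Ch^{3/2-\varepsilon}\ell. \tag{5.3}$$

**Proof:** Let $\Lambda:=h^{-\varepsilon/d}$. Take $N=0$ if $\varepsilon=0$, and an integer $N\ge d^2/\varepsilon$ otherwise. Choose a compactly supported, continuous, piecewise linear $g$ with $g(s)=(1-s)_+$ for $s\ge0$. By adjusting it on the negative axis, we make its moments of order less than $N$ vanish. Let $\chi\in C_c^\infty(\mathbb R^{d-1})$ be radial and equal to one on the unit ball. In the chart of $\phi$, put
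$$\phi^*:=h\,\chi(v/\Lambda)\,g(s).$$
By (3.2), $\phi^*=\phi$ on $\Omega$. Also $\|\phi^*\|_D^2\le Ch^2J\Lambda^{d-1}$, which gives the first bound in (5.2).

Let $\vartheta$ be smooth, even and supported in $1/2\le|\tau|\le2$, with $\sum_{j\in\mathbb Z}\vartheta(2^{-j}\tau)=1$ for $\tau\ne0$. Since $\hat H$ has no zero on this support, there is a real Schwartz function $\Psi(a,b)$ whose Fourier transform in $b$ is
$$(2\pi)^{1-d}|\tau|^{d-1}\hat\chi(\tau a)\vartheta(\tau)/\hat H(\tau).$$
Fourier inversion, with the frequency of $v$ written as $\tau a$, gives
$$\chi(v)g(s)=\sum_{j\in\mathbb Z}\iint m_j(a,b)\,H\big(2^j(s+a\cdot v-b)\big)\,da\,db, \tag{5.4}$$
where
$$m_j(a,b):=2^{j(d+1)}\int\Psi\big(2^ja,2^j(b-t)\big)g(t)\,dt .$$

Put $R:=1+2^{-j}+|a|+|b|$. For $j\ge0$, move two derivatives onto $g$. This is possible because $\Psi$ has Schwartz antiderivatives in $b$ and $g''$ is a finite measure. For $j<0$, write $g$ as the $N$-th derivative of a compactly supported function, and move these derivatives onto $\Psi$. In both cases
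$$\iint R^N|m_j|\,da\,db\le C2^{-|j|}.$$
Replace $v$ by $v/\Lambda$ in (5.4) and normalize by (3.3). This represents $\phi^*$ by a measure $\nu_\phi$ with
$$\int R^N\,d|\nu_\phi|\le Ch^{3/2}\sum_j2^{-j/2-|j|}\le Ch^{3/2},$$
which completes the proof of (5.2).

If $R\le\Lambda/2$, then (3.2) shows that $|v|\le\Lambda$ wherever the corresponding hat is nonzero in $\Omega$. Hence $\|\eta\|_\Omega^2\le C\ell\Lambda^{d-1}$. When $\varepsilon>0$, the remaining hats have total mass at most $Ch^{3/2}\Lambda^{-N}\le Ch^{3/2}\ell$, by (3.1). This proves (5.3). $\square$

**Proof of Theorem 5.1:** Assume (5.1) with $\beta\le1/2$. Given $f$ as in (2.1), use the lemma with $\varepsilon=0$ and put $F:=\int\phi^*/w\,d\mu$. Fix $n\ge1$.

The atoms with $\ell\le1/n$ contribute a function of norm at most $C\|\mu\|n^{-\beta}$, since $\|\phi^*\|_D/w\le C\ell^\beta$. The others contribute an integral of hats of mass at most $C\|\mu\|n^{1/2-\beta}$, since $\|\nu_\phi\|/w\le C\ell^{\beta-1/2}$. By (2.3), $E_{3n}(F)_D\le C\|\mu\|n^{-\beta}$.

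Conversely, suppose that $\mathcal V_w$ extends at rate $\beta<1/2$. Apply (2.2) to $f=\phi/w$, and take differences of near-best approximations. We get $F=\sum_{j\ge0}S_j$, with $S_j\in\Sigma_{2^{j+1}}$ and $\|S_j\|_D\le C2^{-j\beta}$. By (3.1) and (4.1),
$$c\,\frac{h^{3/2}\ell^{1/2}}{w}\le\|F\|_\Gamma\le C\sum_{j\ge0}2^{-j\beta}\min\big(1,(2^j\ell)^{1/2}\big)\le C\ell^\beta .$$
This is (5.1). $\square$

**Remark 5.3.** The necessity proofs in §§5 and 6 use only that a network is a sum of $n$ ridge functions. They hold for every continuous activation function.

### 5.1 Networks that remain bounded outside the domain

We now ask less. The networks need not converge on $D$, but they must stay bounded there. Define
$$\mathcal E_n(M):=\sup_{\|f\|_{\mathcal V_w}\le1}\ \inf\{\|f-S\|_\Omega:\ S\in\Sigma_n,\ \|S\|_D\le M\},$$
and, with $\sup\varnothing=0$,
$$\lambda(\phi):=\frac{h^{3/2}}{w(\phi)},\qquad e_w(T):=\sup\Big\{\frac{\|\phi\|_\Omega}{w(\phi)}:\lambda(\phi)\ge T\Big\}.$$

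**Theorem 5.4.** *For every weight, every $n\ge1$ and every $M>0$,*
$$\mathcal E_n(M)\ge\tfrac12\,e_w(C_1M\sqrt n).$$
*If $\|\phi\|_\Omega^2\le Ch^\varepsilon w^2$ on $Z$ for some $\varepsilon>0$, then for $M\ge M_0$,*
$$\mathcal E_n(M)\le2e_w(c_1M\sqrt n)+Cn^{-1/2}.$$

**Proof:** Let $\lambda(\phi)\ge C_1M\sqrt n$ and $f=\phi/w$. Then $\|f\|_\Gamma\ge cC_1M(n\ell)^{1/2}$. If $C_1$ is large, (4.1) gives $\|S\|_\Gamma\le\|f\|_\Gamma/2$ for every competing $S$. This is the lower bound.

For the upper bound we may assume $n\ge3$. Write $f$ as in (2.1) with $\|\mu\|\le2$, and put $T:=c_1M\sqrt n$. Discarding the atoms with $\lambda\ge T$ costs at most $2e_w(T)$. Extend the remaining atoms by Lemma 5.2, obtaining a function $F$ with $\|F\|_D\le C$.

Draw a remaining atom with probability proportional to $|\mu|$, and then a hat with probability proportional to $|\nu_\phi|$. With the corresponding sign and normalization, this gives a random $W\in\Sigma_3$ with mean $F$. By (5.2) and (5.3),
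$$\mathbb E\|W\|_D^2\le CT^2,\qquad\mathbb E\|W\|_\Omega^2\le C\sup_Z h^{3-\varepsilon}\ell/w^2\le C .$$
By Markov's inequality, some average $S$ of $\lfloor n/3\rfloor$ copies satisfies both $\|F-S\|_\Omega\le Cn^{-1/2}$ and $\|S\|_D\le C+Cc_1M$. The last quantity is at most $M$ if $c_1$ is small and $M_0$ is large. $\square$

## 6 Extension at rates above $1/2$

At higher rates the number of distinct caps also matters. Define
$$I_p(\sigma):=\int_Z\lambda^p\,h^{\sigma-d}\,\ell\;d\xi\,dt=\int_Z\lambda^p\,h^\sigma\,|\Gamma_y|\,dy .$$

**Theorem 6.1.** *Let $w$ be regular, $1/2<\beta\le\alpha$ and $1/p:=\beta-1/2$.*

(i) *If $I_p(\sigma)<\infty$ for some $\sigma<0$, then $\mathcal V_w$ extends at rate $\beta$.*

(ii) *If $\mathcal V_w$ extends at rate $\beta$, then $I_p(\sigma)<\infty$ for every $\sigma>0$.*

Let $\phi_k$ be the atom $y_k$ of §3.2, and put $\lambda_k:=\lambda(\phi_k)$. Regularity and the properties of the covering give
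$$I_p(\sigma)\approx\sum_kh_k^\sigma\lambda_k^p. \tag{6.1}$$

### 6.1 Proof of sufficiency

Hyperplanes that are close inside a small cap can separate widely in $D$. We therefore rewrite the atoms of each $\Theta_k^*$ in terms of a common family of directions before extending them. The following lemma does this and is proved in the Appendix.

**Lemma 6.2.** *Fix $\varepsilon>0$. Let $f=\int(1-u_y)_+\,d\mu(y)$, where $\mu$ is carried by $\Theta_k^*$ and $\|\mu\|\le1$. Then $f=\sum_{l\ge1}c_l\eta_l+r$ on $\Omega$, where the $\eta_l$ are hats and*
$$\sum_{l>n}|c_l|\le Ch_k^{1/2-\varepsilon}(n+1)^{-3/(2d)}\quad(n\ge0),\qquad\|r\|_{C^{d+3}(\mathbb R^d)}\le Ch_k^{1/2}.$$

By (6.1), the sequence $\lambda_k':=h_k^{-\varepsilon}\lambda_k$ is in $\ell_p$ for $\varepsilon=-\sigma/p$. Split the measure in (2.1) into mutually singular pieces $\mu_k$ carried by $\Theta_k^*$. On that set, $\phi/w=(h/w)(1-u_y)_+$ and $h/w\le C\lambda_kh_k^{-1/2}$.

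Since $1/p\le3/(2d)$, the lemma gives an extension $F=\sum_{k,l}c_{k,l}\eta_{k,l}+r$, with $r\in C^{d+3}(\mathbb R^d)$ and
$$\sum_{l>m}|c_{k,l}|\le C\|\mu_k\|\lambda_k'(m+1)^{-1/p},\qquad m\ge0.$$
Given $n$, keep the first $\lfloor n(\lambda_k'/\|\lambda'\|_{\ell_p})^p\rfloor$ hats of the $k$-th group. At most $n$ hats are kept, and the remaining coefficients have total mass at most $C\|\mu\|n^{-1/p}$. By (2.3), $E_{6n}(F-r)_D\le C\|\mu\|n^{-\beta}$. Since $r\in\mathcal A^\alpha(D)$, part (i) follows. $\square$

### 6.2 Proof of necessity

Fix $\varepsilon>0$. Let $h$ be small, let $\Lambda:=h^{-\varepsilon}$, and consider the indices $k$ with $h/2<h_k\le h$. We construct a test function for each of them.

In the chart of $\phi_k$, the cap contains a ball of radius $c$, and $\Omega$ contains a point with $s=2$. By convexity, $\Omega$ contains a ball of radius $c/2$ centered on $\{s=1\}$. Let $\chi_k$ be a fixed nonnegative radial bump, translated to this ball, and put
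$$\psi_k:=J^{-1}\partial_s^2\big[\chi_k(v,s)e^{-i\Lambda(s-1)}\big].$$
Integration by parts gives
$$\int\frac{\phi_k}{w(\phi_k)}\psi_k\,dx=\frac{h_k}{w(\phi_k)}\int\chi_k(v,1)\,dv\ge c\lambda_kh^{-1/2}. \tag{6.2}$$
By (3.4), $|\hat\psi_k(\omega)|\le C_N\Lambda^2(1+\|\omega-\Lambda y_k\|_{y_k})^{-N}$ for every $N$. Consequently, for every $N$,
$$|\hat\psi_k|\le C\Lambda^2,\qquad\|\hat\psi_k\|_{\mathbb R^d\setminus\Lambda\Theta_k}\le C_Nh^N. \tag{6.3}$$
The sets $\Lambda\Theta_k$ are disjoint and lie in the shell $\Lambda/(2h)\le|\omega|\le3\Lambda/h$.

**Lemma 6.3.** *Let $S$ be a sum of $n\ge1$ ridge functions with $\|S\|_D\le1$. If $h\le h_0(\varepsilon)$, then:*

(a) $\sum_k|\int S\psi_k|\le C\Lambda^{5/2}(n/h)^{1/2}$.

(b) *For all but $Cn$ indices $k$, we have $|\int S\psi_k|\le C_Nh^N$ for every $N$.*

**Proof:** For (a), apply (4.4) to $\psi=\sum_k\theta_k\psi_k$, with $|\theta_k|=1$ and the multiplier $K$ from the proof of Theorem 4.1. By (6.3) and (3.6), $\hat\psi$ is a function bounded by $C\Lambda^2$ and supported in the shell, plus a function of $L_2$ norm at most $C$. Now use (4.5) and $|K|\le C$, and choose the $\theta_k$ to align the phases.

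For (b), let $m:=\lceil15/(\kappa h)\rceil$ and $L:=\lceil\Lambda^{1/2}\rceil$. Call $k$ *bad* if $q_m(y/|y|)>1/2$ for some $y\in\Theta_k$. Lemma 4.2 applies to
$$K':=1-P_{mL}(|\omega|)\big(1-q_m(\omega/|\omega|)^L\big),$$
which takes values in $[0,1]$. If $k$ is not bad and $h$ is small, then (4.3) gives $K'\le2^{1-L}$ on $\Lambda\Theta_k$. Together with (6.3), this proves the bound in (b) for such $k$.

It remains to count the bad indices. By Bernstein's inequality, $q_m$ is $2m$-Lipschitz on the sphere. Hence, by (4.2), a maximal $1/m$-separated subset of $\{q_m>1/2\}$ has at most $Cn$ points.

If $k$ is bad, there are $y\in\Theta_k$ and one of these points $\xi$ for which $y^*:=|y|\xi$ satisfies $|y-y^*|\le\kappa/5$. Thus $\|y^*-y_k\|_{y_k}<2\kappa/5$. Round $|y^*|$ to a multiple of $\kappa/(10h)$, keeping the direction, and call the result $y^{**}$. Since $\|y^*\|_{y^*}\le1$, we have $\|y^{**}-y^*\|_{y^*}\le\kappa/5$. Hence $y^{**}\in\Theta_k^*$.

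There are at most $Cn$ possible points $y^{**}$, and the sets $\Theta_k^*$ have bounded overlap. So there are at most $Cn$ bad indices. $\square$

We can now prove (ii). Take $M$ of the indices under consideration, and let $\lambda_*$ be the least of their values $\lambda_k$. Put
$$f:=\frac1M\sum_k\pm\frac{\phi_k}{w(\phi_k)} .$$
Whatever the other signs are, (6.2) shows that one choice of the $k$-th sign gives
$$\Big|\int f\psi_k\Big|\ge c\lambda_*h^{-1/2}/M. \tag{6.4}$$
By averaging, we can fix the signs so that (6.4) holds for at least $M/2$ indices.

By (2.2), $f$ has an extension $F=S+\sum_{j\ge1}S_j$, where
$$S\in\Sigma_{\lfloor c'M\rfloor},\quad\|S\|_D\le C,\qquad S_j\in\Sigma_{2^{j+1}M},\quad\|S_j\|_D\le C(2^jM)^{-\beta}.$$
Choose $c'$ so small that Lemma 6.3(b), applied to $S$, excludes at most $M/4$ indices. Sum (6.4) over the remaining indices, and apply Lemma 6.3(a) to each $S_j$. Since $\beta>1/2$, we obtain
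$$c\lambda_*h^{-1/2}\le C_NMh^N+C\Lambda^{5/2}h^{-1/2}M^{1/2-\beta}.$$
By (3.6), the first term on the right is absorbed by the second when $N$ is large.

So the $M$-th largest $\lambda_k$ at this height is at most $Ch^{-3\varepsilon}M^{-1/p}$. Using (3.6) again,
$$\sum_{h/2<h_k\le h}\lambda_k^p\le Ch^{-3\varepsilon p}\log(2/h).$$
Given $\sigma>0$, take $3\varepsilon p<\sigma$ and sum over dyadic $h\le h_0$. Only finitely many indices are left out, so (6.1) gives $I_p(\sigma)<\infty$. $\square$

## 7 The domains $B^d$ and $Q^d$

**Theorem 7.1.** *Let $\Omega=B^d$ and $w=(1-t)^\gamma$, with $0\le\gamma<(d+5)/4$. Then*
$$\beta^*=\min\{\alpha,\beta_0\},\qquad\beta_0:=\frac12+\frac{3-2\gamma}{d-1}.$$
*The supremum is attained if $\beta_0\le1/2$ or $\beta_0>\alpha$. For the weight of [4], $\gamma=(d+2)/4$, we have $\beta_0=\frac3{2(d-1)}$.*

**Proof:** Here $h=1-t$ and $\ell\approx h^{(d-1)/2}$. Condition (5.1) is therefore equivalent to $\beta\le\beta_0$. For $\beta>1/2$,
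$$I_p(\sigma)\approx\int_0^2h^{(3/2-\gamma)p-(d-1)/2+\sigma}\,\frac{dh}h .$$
This is finite for some $\sigma<0$ if $\beta<\beta_0$, and infinite for some $\sigma>0$ if $\beta>\beta_0$. Apply Theorems 5.1 and 6.1, and recall that $\beta^*\le\alpha$. $\square$

**Remark 7.2.** For the same weights, the optimal exponent on the ball itself is $\min\{\alpha,\beta_0+\frac12\}$, by [14]. So in the boundary term, leaving the domain costs precisely Maurey's dimension-free factor $n^{-1/2}$.

On $Q^d=[-1,1]^d$ we take $w=\ell^{1/2}$. For atoms active on at most half of the cube, this is comparable to the weight of [4], the square root of the measure of the hyperplane cut. For the other atoms it is comparable to one, as every weight must be.

**Theorem 7.3.** *Let $\Omega=Q^d$ and $w=\ell^{1/2}$. If $d=2,3$, then $\mathcal V_w$ extends at rate $\alpha$. If $d=4$, it extends at rate $1/2$. If $d\ge5$, it extends at rate $\beta$ exactly when $\beta\le\frac3{2(d-1)}$.*

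**Proof:** Condition (5.1) reads $\ell^\beta\ge ch^{3/2}$. We always have $\ell\ge ch^{d-1}$, and $\ell\approx h^{d-1}$ for caps normal to a main diagonal. This proves the statements for $d\ge4$.

For $d\le3$ we have $\lambda\le Ch^{1/2}$. Also $|\Gamma_y|\le\prod_{l=1}^d\min(2,1/|y_l|)$, so $\int_Z|y|^{-\delta}|\Gamma_y|\,dy<\infty$ for every $\delta>0$. Hence $I_p(\sigma)<\infty$ for $\sigma>-p/2$, and Theorem 6.1(i) applies with $\beta=\alpha$. $\square$

**Corollary 7.4.** *Let $d\ge7$. Take $w=(1-t)^{(d+2)/4}$ on $B^d$, or $w=\ell^{1/2}$ on $Q^d$. For each fixed $M\ge M_0$,*
$$\mathcal E_n(M)\approx n^{-\frac{3}{2(d-4)}}.$$
*If $M_n\ge1$ and $\mathcal E_n(M_n)=O(n^{-\alpha})$, then $M_n\ge cn^{(d-6)(d+2)/(6d)}$.*

**Proof:** On the ball, $\lambda=h^{(4-d)/4}$ and $\|\phi\|_\Omega/w\approx h^{3/4}$. On the cube, $\|\phi\|_\Omega/w\approx h^{3/2}$ and $\lambda\le Ch^{(4-d)/2}$, with equivalence for diagonal caps. In both cases $e_w(T)\approx T^{-3/(d-4)}$ for $T\ge1$. Both claims now follow from Theorem 5.4, since $\frac{3}{2(d-4)}\le\frac12$ and $\frac{\alpha(d-4)}3-\frac12=\frac{(d-6)(d+2)}{6d}$. $\square$

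## 8 Concluding remarks

An atom near the boundary has small norm for two reasons: its cap is thin, which gives the factor $h^{3/2}$, and its cap is narrow, which gives $\ell^{1/2}$. The first saving is available in any domain, since three neurons form a thin hat. The second is supplied by the boundary. Theorem 4.1 shows that reproducing it without the boundary takes at least $c/\ell$ neurons. In this sense, the part of weighted variation theory that truly depends on the domain is the part that uses the second saving.

### 8.1 Open problems

1. Theorem 6.1 leaves a gap at $\sigma=0$. We have therefore not determined whether $\beta^*=3/4$ is attained for the weight of [4] on $B^3$. On $Q^4$ we have proved only $1/2\le\beta^*\le7/8$.
2. For $d\le6$ and the weights of [4], Theorem 5.4 gives no obstruction to the rate $n^{-\alpha}$ with networks bounded on $D$. Can that rate be achieved in all of these dimensions?

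## 9 Appendix

We prove Lemma 6.2. We work in the chart of $y_k$ and write $h=h_k$.

By (3.4) and (3.5), for small $\kappa$ every $y\in\Theta_k^*$ satisfies
$$(1-u_y)_+=c_y(b-s-a\cdot v)_+,\qquad|c_y-1|,\ |b-1|,\ |a|\le1/8 .$$
By (3.2), $s+a\cdot v-b\ge-2$ on $\Omega$. The function $g(t):=2H(1+t/2)$ equals $(-t)_+$ for $t\ge-2$. Hence
$$f=\int g(s+a\cdot v-b)\,d\mu'(a,b)\quad\text{on }\Omega,\qquad\|\mu'\|\le2 .$$
Take a smooth dyadic decomposition $g=\sum_{j\ge0}g_j$, with $\hat g_j$ supported in $|\tau|\le2^{j+1}$. Since $g''$ consists of point masses at $-4,-2,0$, for all $m$ and $N$ we have
$$|g_j^{(m)}(t)|\le C_{m,N}\,2^{j(m-1)}\big(1+2^j\operatorname{dist}(t,\{-4,-2,0\})\big)^{-N}. \tag{9.1}$$

**Step 1: moving the directions to a lattice.** Put $\Lambda:=10h^{-\varepsilon/2}$ and $\delta_j:=2^{-j}/(20\Lambda)$. Let $\chi\in C_c^\infty(\mathbb R^{d-1})$ be radial, equal to one on $B^{d-1}$ and supported in $2B^{d-1}$. Let $\varphi$ be its inverse Fourier transform. Poisson summation gives
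$$\sum_{z\in\mathbb Z^{d-1}}\varphi(a'-z)e^{iz\cdot\theta}=e^{ia'\cdot\theta},\qquad|\theta|\le1.$$
Take $a'=a/\delta_j$ and $\theta=\tau\delta_jv$, and integrate against $\hat g_j(\tau)e^{i\tau(s-b)}$. Summing over $j$, we find that on $\Omega\cap\{|v|\le10\Lambda\}$,
$$f=\sum_{j\ge0}\sum_z\int\varphi(a/\delta_j-z)\,g_j(s+\delta_jz\cdot v-b)\,d\mu'(a,b). \tag{9.2}$$

**Step 2: truncation.** Let $\zeta$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\tilde g_j(t):=\zeta(t/\Lambda)g_j(t)$, and define
$$G:=\sum_{j\ge0}\ \sum_{|\delta_jz|\le1/2}G_{j,z}(s+\delta_jz\cdot v),\qquad G_{j,z}(t):=\int\varphi(a/\delta_j-z)\,\tilde g_j(t-b)\,d\mu'.$$
Let $r_0$ be the right side of (9.2) minus $G$, regarded as a function on all of $\mathbb R^d$. It consists of two kinds of terms.

- Terms containing $g_j-\tilde g_j$. By (9.1), each fixed derivative of this function is $O((2^j\Lambda)^{-N})$ for every $N$.
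- Terms with $|\delta_jz|>1/2$. For these $|a/\delta_j-z|\ge\frac34|z|$, so their coefficients are $O(|z|^{-N})$ for every $N$, with $|z|\ge10\cdot2^j\Lambda$.

Thus the $C^{d+3}$ norm of $r_0$ in the variables $(v,s)$ is $O(\Lambda^{-N})$ for every $N$.

On $\Omega\cap\{|v|\ge5\Lambda\}$ we have $s\ge|v|$. There $s+a'\cdot v-b\ge\Lambda$ whenever $|a'|\le1/2$, and so $f=G=0$. Together with (9.2), this gives
$$f=G+r\quad\text{on }\Omega,\qquad r:=\chi\big(v/(5\Lambda)\big)\,r_0 .$$
In the original variables, $\|r\|_{C^{d+3}}\le C_Nh^{-d-3}\Lambda^{-N}$. This is at most $Ch^{1/2}$ for large $N$.

**Step 3: expansion in hats.** Let $M_{j,z}:=\int|\varphi(a/\delta_j-z)|\,d|\mu'|$, so that $\sum_zM_{j,z}\le C$. With $\mathcal I_l$ denoting piecewise linear interpolation on $2^{-l}\mathbb Z$, write
$$G_{j,z}=\mathcal I_jG_{j,z}+\sum_{l>j}(\mathcal I_l-\mathcal I_{l-1})G_{j,z}.$$
The term of level $l\ge j$ is a combination of at most $C\Lambda2^l$ translates of $H(2^l\,\cdot)$. The absolute values of its coefficients sum to at most $C2^{-l}M_{j,z}$. For $l=j$ this follows from (9.1). For $l>j$ the coefficients are multiples of second differences, and it follows from $\|\tilde g_j''\|_{L_1}\le C$.

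Collect the terms with given $l$ and $m:=l-j\ge0$ into a block. There are at most $C(2^j\Lambda)^{d-1}$ values of $z$. By (3.3), the block therefore has
$$\text{at most }C\Lambda^d2^{ld-(d-1)m}\text{ hats, of total mass at most }Ch^{1/2}2^{-3l/2}.$$
For $T>0$, the blocks with $2^{ld-(d-3/2)m}\le T$ contain at most
$$C\Lambda^dT\sum_{m\ge0}2^{-m/2}\le C\Lambda^dT$$
hats. The other blocks have total mass at most
$$Ch^{1/2}\sum_{m\ge0}\big(T2^{(d-3/2)m}\big)^{-3/(2d)}\le Ch^{1/2}T^{-3/(2d)} .$$
Arrange all the coefficients in decreasing order of magnitude. Take $T=c(n+1)\Lambda^{-d}$, with $c$ so small that the first group has at most $n$ hats. Since $\Lambda^{3/2}\le Ch^{-\varepsilon}$, this gives the required bound on $\sum_{l>n}|c_l|$. $\square$
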